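\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observ}{Observation}
\newcommand{\lca}{\mathsf{lca}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Bounded Number of Gene Trees Suffices Under the Supercritical Duplication-Loss-Coalescence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for species tree inference under the duplication-loss-coalescence model (DLCoal) require more gene trees as the species tree grows. We prove that this is unnecessary when the duplication rate exceeds the loss rate. Fix the rates, and let $f$ be a lower bound on the internal edge lengths. Then $O(f^{-3}\log(2/f))$ unrooted gene tree topologies determine the rooted species tree with high probability, whatever its depth, its population sizes and its number $n$ of species. If the root edge is longer than a constant times $\log(2/f)$, a \emph{single} gene tree determines the topology and the edge lengths. Both algorithms run in polynomial time. When the loss rate is positive, the first bound is optimal up to the logarithmic factor, and the second is optimal up to the constant. The shape of the gene trees is essential: any method that sees only gene copy numbers needs $\Omega(\log n)$ families.
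\end{abstract}

\section{Introduction}
A species tree cannot be observed, so methods for estimating it are judged against stochastic models of the gene trees that evolve inside it. The usual requirement is statistical consistency, meaning that the estimate becomes correct as the number of gene trees tends to infinity. A sharper question is how many gene trees are needed.

Under the multispecies coalescent (MSC)~\cite{RY}, the most probable unrooted gene tree on four species agrees with the species tree~\cite{ADR}. This makes the quartet method ASTRAL~\cite{astral} consistent. In the worst case it needs order $f^{-2}\log n$ gene trees, where $n$ is the number of species and $f$ is the shortest internal edge length~\cite{SRM}.

Genes are also duplicated and lost. Legried et al.~\cite{LMWR} proved that two multi-copy versions of ASTRAL are consistent under duplication and loss alone. The DLCoal model of Rasmussen and Kellis~\cite{RK} combines these events with the coalescent, and the main theorem of Markin and Eulenstein~\cite{ME} states that ASTRAL-one is consistent under DLCoal. The strongest published quantitative form is due to Hill, Legried and Roch~\cite{HLR}. For duplication rate $\lambda$, loss rate $\mu$, depth $\Delta$ and error probability $\varepsilon$, their sufficient number of gene trees is
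\begin{equation}\label{eq:hlr}
C'f^{-2}\,\frac{e^{C|\lambda-\mu|\Delta}}{(1-\min\{\lambda/\mu,\mu/\lambda\})^{C}}\,\log\frac n\varepsilon .
\end{equation}
In the supercritical regime $\lambda>\mu$, the exponential factor arises because the many copies in a family produce conflicting quartets. They asked whether other methods are less sensitive to this effect.

In this work we prove that the extra copies can replace extra gene families. For fixed rates $\lambda>\mu$,
\[
Cf^{-2}\Big(\min\Big\{\log n,\ \frac1f\log\frac2f\Big\}+\log\frac1\varepsilon\Big)
\]
gene trees suffice to recover the rooted species tree (Theorem~\ref{thm:many}). This is bounded over all species trees with a given $f$. If the root edge has length at least $C\log(2/(f\varepsilon))$, one gene tree suffices (Theorem~\ref{thm:one}). Theorem~\ref{thm:lower} shows that both results are close to optimal. Theorem~\ref{thm:counts} shows that neither can be obtained from copy numbers alone.

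First, we cut a gene tree into many blocks and compare how the genes of two species are spread over them. The discrepancy measures how many copies the last common ancestor of the two species carried. Second, we show that the blocks behave like independent gene families, although they are chosen from the data and their boundaries are blurred by incomplete lineage sorting. The probability of misplacing a speciation then decays doubly exponentially with its depth, while the number of speciations grows at most exponentially. We use no result of~\cite{ME,HLR}. In particular, we never restrict the bounded coalescent to a sample of genes, a delicate step because its conditioning also involves the omitted genes.

Several ingredients have precedents. Distances based on gene content go back at least to~\cite{HS,GZ}. Second moments of birth--death counts were used for sequence data in~\cite{DR,XLF}, and Daskalakis and Roch~\cite{DR} obtain many samples by cutting one sequence into blocks. ASTRAL-Pro~\cite{apro} and DISCO~\cite{disco} extract several subfamilies from one gene tree by labeling its duplications, which we do not attempt. Conditioning on the copies present at a speciation follows~\cite{LMWR,ME}, and the use of many short edges to force a factor $\log n$ follows~\cite{SRM}.

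Our estimator is not ASTRAL, and it takes the ratio $\mu/\lambda$ as an input. The gene trees are assumed error-free, as in~\cite{ME,HLR}, and their size is exponential in the depth. The constants are large and depend on the rates, so the comparison with~\eqref{eq:hlr} is for fixed $\lambda>\mu$. Supercriticality is needed: if $\mu>0$ and $\lambda\le\mu$, any given number of families dies out along sufficiently long edges.

\section{Preliminaries}
The species tree $S$ is rooted and binary, has $n$ leaves, and is planted on a \emph{root edge} of length $t_0\ge0$. We regard its edges as intervals. The \emph{depth} $t(p)$ of a point $p$ is its distance from the top $o$ of the root edge. The leaves may have different depths. Every edge joining two branching vertices has length at least $f\in(0,1]$. Consequently,
\begin{equation}\label{eq:count}
\text{fewer than $2^{s/f+1}$ branching vertices lie within distance $s$ below any point.}
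\end{equation}

\paragraph{Sides.} Deleting an edge of an unrooted tree splits its leaves into two \emph{sides}. Any two sides are nested, are disjoint, or together contain every leaf.

\subsection{Unified DLCoal model}
We follow~\cite{RK}, in the formulation of~\cite{HLR}.

\paragraph{Locus tree.} One gene copy starts at $o$. Each copy independently duplicates at rate $\lambda$ and is lost at rate $\mu$, and at a speciation it continues into both child edges. At a duplication, one copy stays in the \emph{mother} locus and the other founds a \emph{daughter} locus. Thus a locus occupies a connected part of $S$ and has at most one copy at each point. Copies at the leaves are \emph{genes}. The \emph{subfamily} of a locus consists of the genes in that locus and in all loci descending from it. Parts with no descendant genes are pruned, and the daughter marks are retained.

\paragraph{Gene tree.} One lineage starts at each gene, and lineages in the same branch of the locus tree coalesce backwards in time by Kingman's coalescent. Each edge of $S$ has its own arbitrary population size. The process is conditioned on the event that the lineages in every daughter locus merge into one before reaching its birth point. Lineages remaining at $o$ coalesce above it. We observe the unrooted topology $G$, with each gene labeled by its species.

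\subsection{Bounded MSC (b-MSC) model}
The conditioning imposes one constraint for each daughter locus, and under it each daughter with a nonempty subfamily passes exactly one lineage to its mother. The density of the genealogy therefore factorizes over the loci. This gives the only two properties of b-MSC that our upper bounds use.

\begin{observ}\label{obs:bmsc}
\begin{enumerate}
\item[(i)] Every nonempty subfamily is a clade of the rooted gene tree.
\item[(ii)] Given the locus tree, the gene tree is obtained by grafting together independent genealogies, one for each locus. The leaves of the genealogy of a locus are its own genes and its daughters with nonempty subfamilies. Its law depends only on the part of $S$ that the locus occupies and on the birth points of those daughters.
\end{enumerate}
\end{observ}

\paragraph{Conventions.} We assume $\lambda>\mu\ge0$, measure time so that $\lambda-\mu=1$, and put $\sigma=\lambda+\mu$. Since population sizes are arbitrary, this time change also covers edge-specific rates with a common ratio $\mu/\lambda$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on this ratio and may change between occurrences. The input to an estimator consists of independent gene trees conditioned to be nonempty. All other probabilities are unconditioned unless we say otherwise.

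\section{Copy numbers under DLCoal}
Let $I(p)$ be the number of copies at a point $p$, and let $W(p)=e^{-t(p)}I(p)$. More generally, for a copy $\ell$ at $v$ and a point $p$ below $v$, put
\[
Y_\ell(p)=e^{-(t(p)-t(v))}\cdot\#\{\text{copies at $p$ descending from $\ell$}\}.
\]
For distinct leaves $x,y$, define
\[
H(x,y)=e^{t(x)-t(\lca(x,y))},\qquad
V(x,y)=\sigma\Big(2-\frac1{H(x,y)}-\frac1{H(y,x)}\Big)\in[0,2\sigma].
\]

\subsection{One line of descent}
\begin{lemma}\label{lem:bd}
Let $Y=Y_\ell(p)$, where $p$ is at distance $s$ below $\ell$.
\begin{enumerate}
\item[(i)] $EY=1$, $\operatorname{Var}Y=\sigma(1-e^{-s})$ and $P[Y>0]\ge1/\lambda$. For $z>0$, we have $P[Y>z]\le e^{1-z/\lambda}$ and $P[0<Y\le z]\le z$.
\item[(ii)] A sum of $j$ independent copies of $Y-1$ has fourth moment at most $Cj^2$. For $z\ge1$, its absolute value exceeds $Cz\sqrt j$ with probability at most $2e^{-z}$.
\item[(iii)] If $\ell$ is a copy at $\lca(x,y)$, then $Y_\ell(x)-Y_\ell(y)$ has mean $0$ and variance $V(x,y)$.
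\end{enumerate}
\end{lemma}
\begin{proof}
By Kendall's formula~\cite{Kendall}, $P[e^sY\ge j]=e^s\beta(1-\beta)^{j-1}$ for integers $j\ge1$, where $\beta=1/(\lambda e^s-\mu)$. Since $1/\lambda\le e^s\beta\le1$, part (i) follows by direct calculation. The exponential tail is uniform in $s$. So (ii) follows by expanding the fourth power and by Bernstein's inequality~\cite{Versh}, which bounds the probability of a deviation $a$ by $2\exp(-c\min\{a^2/j,a\})$. In (iii), the two variables are independent.
\end{proof}

In particular, a gene tree is nonempty with probability at least $1/\lambda$.

\subsection{All species at once}
The next lemma replaces a union bound over the leaves.

\begin{lemma}\label{lem:chain}
Let $\ell$ be a copy at a point $v$, and let $L\ge C\log(2/f)$. With probability at least $1-\exp(-e^{L/10})$, we have $|Y_\ell(p)-Y_\ell(q)|\le e^{-L/3}$ for all vertices $p,q$ whose lca is at distance at least $L$ below $v$.
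\end{lemma}
\begin{proof}
Fix $s\in\{L,L+1,\dots\}$. Consider pairs $(a,a')$ in which $a$ is at distance $s$ below $v$, and $a'$ is either a point at distance $1$ below $a$ or a vertex at a smaller positive distance below $a$. By~\eqref{eq:count}, there are at most $2^{(s+1)/f+2}$ such pairs.

Given the history down to $a$, the variable $e^s(Y_\ell(a')-Y_\ell(a))$ is a sum of $e^sY_\ell(a)$ variables as in Lemma~\ref{lem:bd}(ii). Except with probability $Ce^{-z/\lambda}$, there are at most $ze^s$ terms and the increment of $Y_\ell$ is at most $Cz^{3/2}e^{-s/2}$ in absolute value. For $z=ce^{s/9}$, this is at most $e^{-s/3}/8$. The total failure probability is at most
\[
\sum_s C\,2^{(s+1)/f}\exp(-ce^{s/9})\le\exp(-e^{L/10}).
\]
Now sum the increments from the common ancestor of $p$ and $q$ at distance $L$ below $v$. Each of the two paths contributes at most $\sum_se^{-s/3}/8\le e^{-L/3}/2$.
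\end{proof}

Given $v$ and $L$, call two leaves below $v$ equivalent if they are equal or their lca is at distance at least $L$ below $v$. Fix one leaf in each class, and write $\bar x$ for this \emph{representative} of $x$. By~\eqref{eq:count}, there are at most $2^{L/f+1}$ representatives.

\subsection{Core observations}
Suppose that a collection of genes is partitioned into \emph{blocks}. Let $N_x(B)$ be the number of genes of species $x$ in a set $B$, and let $N_x$ be their number in the whole collection. For distinct species $x,y$, define
\begin{equation}\label{eq:stat}
Q=\sum_{\text{blocks }B}\Big(\frac{N_x(B)}{N_x}-\frac{N_y(B)}{N_y}\Big)^2,\qquad
\hat J=\Big(\frac Q{2\sigma}+\frac1{2N_x}+\frac1{2N_y}\Big)^{-1},\qquad
\hat H=\frac{N_x}{\hat J}.
\end{equation}
If $N_xN_y=0$, set $\hat J=\hat H=1$. The statistic $\hat J$ is meant to estimate the number of ancestral copies at $\lca(x,y)$.

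Let $X$ and $X'$ be any positive multiples of the vectors $(N_x(B))_B$ and $(N_y(B))_B$. Write $\Sigma X$ for the sum of the coordinates and $\|X\|$ for the Euclidean norm. Then
\begin{equation}\label{eq:identity}
\sqrt Q=\frac1{\Sigma X}\Big\|X-X'-\frac{\Sigma(X-X')}{\Sigma X'}X'\Big\|
\le\frac{\|X-X'\|+|\Sigma(X-X')|}{\Sigma X}.
\end{equation}

\begin{lemma}\label{lem:det}
Take $X_B=N_x(B)/H(x,y)$ and $X'_B=N_y(B)/H(y,x)$. Suppose that, for some $J>0$ and $0<\gamma\le c$,
\begin{enumerate}
\item[(a)] $|\Sigma X-J|\le\gamma J$ and $|\Sigma X'-J|\le\gamma J$;
\item[(b)] $\big|\|X-X'\|^2-JV(x,y)\big|\le\gamma J$;
\item[(c)] $|\Sigma(X-X')|\cdot\|X'\|\le\gamma J^{3/2}$.
\end{enumerate}
Then $\hat J=(1+O(\gamma))J$ and $\hat H=(1+O(\gamma))H(x,y)$.
\end{lemma}
\begin{proof}
By the equality in~\eqref{eq:identity}, $\sqrt Q\,\Sigma X=\|X-X'\|+O(\gamma\sqrt J)$. Squaring gives $JQ=V(x,y)+O(\gamma)$. Also $J/N_x=(1+O(\gamma))/H(x,y)$, and likewise for $y$. The definition of $V$ now gives $J/\hat J=1+O(\gamma)$, and the claim about $\hat H$ follows.
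\end{proof}

\begin{observ}\label{obs:triples}
Estimates $\hat H(x,y)$ with relative error at most $f/10$, for all ordered pairs, determine the rooted topology of $S$ in polynomial time.
\end{observ}
Indeed, if $S$ displays the rooted triple $xy|w$, then $H(x,w)\ge e^fH(x,y)$ and $H(y,w)\ge e^fH(y,x)$. So $S$ displays $xy|w$ exactly when $\hat H(x,y)<\hat H(x,w)$ and $\hat H(y,x)<\hat H(y,w)$. The algorithm of Aho et al.~\cite{Aho} assembles a rooted tree from its triples in polynomial time.

\section{Recovery from a bounded number of gene trees}
Throughout, $\alpha=1/1000$, and running times are measured in the size of the input.

\begin{theorem}\label{thm:one}
Suppose that $t_0\ge C\log(2/f)$. Given one nonempty gene tree, a polynomial-time algorithm returns, with probability at least $1-Ce^{-\alpha t_0}$, the rooted topology of $S$ and the length of every non-root edge to within $Ce^{-\alpha t_0}$.
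\end{theorem}

\begin{theorem}\label{thm:many}
Let $t_0\ge0$ be arbitrary and let $\varepsilon\in(0,1/2)$. Given $f$ and
\[
k\ge Cf^{-2}\Big(\min\Big\{\log n,\ \frac1f\log\frac2f\Big\}+\log\frac1\varepsilon\Big)
\]
nonempty gene trees, a polynomial-time algorithm returns the rooted topology of $S$ with probability at least $1-\varepsilon$.
\end{theorem}

Both algorithms use the following estimate $\hat H_G(x,y)$, computed from one gene tree $G$. The \emph{mass} of a side $B$ is $N_x(B)/N_x$. For $j=3,4,\dots$, as long as $2^j\le N_x$, do the following.
\begin{enumerate}
\item Let $\theta_j$ be the midpoint of a longest open subinterval of $[2^{-j},2^{1-j}]$ that does not contain the mass of any side.
\item Take as blocks the maximal sides of mass at most $\theta_j$, and compute $\hat J_j$ by~\eqref{eq:stat}.
\item If $\hat J_j\le2^{20j}$, stop and return $\hat H_G(x,y)=N_x/\hat J_j$.
\end{enumerate}
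If the procedure never stops, return $1$. The blocks do partition the genes: a single gene is a side of mass at most $\theta_j$, and two sides of mass at most $1/4$ are nested or disjoint.

Call a branching vertex $v$ \emph{rich} if $W(v)\ge e^{-\alpha t(v)}$. The main step is the following result about one vertex.

\begin{theorem}\label{thm:vertex}
Let $v$ be a branching vertex of depth $t\ge C\log(2/f)$. With probability at least $1-\exp(-e^{\alpha t/2})$, either $v$ is not rich, or
\[
\big|\hat H_G(x,y)/H(x,y)-1\big|\le e^{-\alpha t}\qquad\text{for all leaves $x,y$ with }\lca(x,y)=v.
\]
\end{theorem}

We prove Theorem~\ref{thm:vertex} first. We then treat a long root edge, and finally an arbitrary one.

\subsection{One vertex}
Put $M=e^t$ and $z=M^\alpha$. By taking the constant in the hypothesis large, we may assume that $M$ exceeds any given constant and that $t/f\le\sqrt z$. Call an event \emph{likely} if it fails with probability at most $e^{-cz}$. An intersection of $e^{O(t/f)}$ likely events is likely, and it suffices to show that the conclusion of the theorem is likely. Choose representatives with respect to $v$ and $L=6t$.

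\subsubsection{Old loci and units}
Let $u$ be the point of depth $t/10$ on the path from $o$ to $v$. The original locus and the loci born on the path from $o$ to $u$ are \emph{old}. A \emph{unit} is the subfamily of a daughter born to an old locus on the path from $u$ to $v$. Each copy at $v$ either belongs to an old locus or descends from the founder of exactly one unit. In the second case we count it as a copy of that unit.

A unit is \emph{large} if it has at least $M^{1/10}$ copies at $v$. The copies at $v$ of large units are \emph{main} copies, and the other copies at $v$ are \emph{stray}. These labels are determined by the history above $v$. The following events are likely.
\begin{enumerate}
\item[(E1)] $I(u)\le zM^{1/10}$ and $I(v)\le zM$.
\item[(E2)] There are at most $U:=z^2M^{1/10}$ units, and each has at most $zM^{9/10}$ copies at $v$.
\item[(E3)] Every large unit contains a gene.
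\item[(E4)] For every copy $\ell$ at $v$ and every leaf $x$ below $v$, we have $|Y_\ell(x)-Y_\ell(\bar x)|\le M^{-2}$ and $Y_\ell(x)\le2z$.
\end{enumerate}
Event (E1) is Lemma~\ref{lem:bd}(i). Given $I(u)$, the number of units is dominated by a Poisson variable of mean $\lambda tI(u)$, which is at most $U/10$ on (E1). Each unit grows for time at most $9t/10$ before $v$, so Lemma~\ref{lem:bd}(i) completes (E2). A large unit is empty with probability at most $(1-1/\lambda)^{M^{1/10}}$, which gives (E3). For (E4), apply Lemma~\ref{lem:chain} to each copy at $v$, and Lemma~\ref{lem:bd}(i) to each copy and representative.

On (E1) and (E2), there are at most $I(u)+UM^{1/10}\le2z^2M^{1/5}$ stray copies. If $v$ is also rich, the number $J$ of main copies satisfies
\begin{equation}\label{eq:J}
M/(2z)\le J\le zM.
\end{equation}

\subsubsection{The skeleton}
Let $\cF$ record the entire duplication-loss history except the descendants below $v$ of the main copies. Given $\cF$, the processes $Y_\ell$ of the main copies are independent and have their unconditioned law.

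The part of $S$ occupied by each old locus, and the birth points of its daughters, are determined by $\cF$. So is the subfamily of every such daughter that is neither old nor the founder of a large unit. Hence, if we \emph{declare} all large units nonempty, $\cF$ determines which daughters of old loci have nonempty subfamilies.

Sample the genealogies of the old loci from the laws that Observation~\ref{obs:bmsc}(ii) prescribes under this declaration, independently of everything else given $\cF$. On (E3) the declaration is true, and we use these genealogies to build $G$. Off (E3), we sample $G$ afresh. This construction gives $G$ its correct law.

Graft the sampled genealogies together and restrict the result to the large units. Call this unrooted tree the \emph{skeleton} $\cK$. It has two properties:
\begin{itemize}
\item Given $\cF$, it is independent of the processes $Y_\ell$ of the main copies.
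\item On (E3), it is obtained from $G$ by contracting each large unit to a leaf and deleting all other genes. Here we use Observation~\ref{obs:bmsc}(i).
\end{itemize}

\subsubsection{Sums over the skeleton}
Condition on $\cF$ and $\cK$, and assume (E1), (E2) and that $v$ is rich. These three events are determined by $\cF$. For a set $\cA$ of large units, let its \emph{weight} $w(\cA)$ be the fraction of the main copies that belong to it. Let $T_x(\cA)$ be the sum of $Y_\ell(x)$ over those copies. A single unit has weight at most $2z^2M^{-1/10}$.

Let $\cS$ consist of the sides of $\cK$, the empty set and the set of all large units, so that $|\cS|\le4U$. For $\theta\in[M^{-1/19},1/4]$, let $\cK(\theta)$ be the partition of the large units into maximal sides of weight at most $\theta$. At most $4U$ different partitions occur.

By Lemma~\ref{lem:bd}(ii), it is likely that
\begin{equation}\label{eq:linear}
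|T_{\bar x}(\cA)-Jw(\cA)|\le Cz\sqrt{Jw(\cA)}\qquad\text{for all $\cA\in\cS$ and all }\bar x.
\end{equation}
It is also likely that, for all $\theta$ in the above range and all representatives with $\lca(\bar x,\bar y)=v$,
\begin{equation}\label{eq:quadratic}
\Big|\sum_{\cA\in\cK(\theta)}\big(T_{\bar x}(\cA)-T_{\bar y}(\cA)\big)^2-JV(\bar x,\bar y)\Big|\le Cz^3J\sqrt\theta .
\end{equation}
To see this, fix the pair and a partition, and take the smallest $\theta$ that produces the partition. The summands are independent. The one indexed by $\cA$ has mean $Jw(\cA)V(\bar x,\bar y)$ and second moment at most $C(Jw(\cA))^2$. Truncate it at $Cz^2Jw(\cA)$. On~\eqref{eq:linear} this changes nothing. By the Cauchy--Schwarz inequality, it changes the mean by at most $CJw(\cA)e^{-z/2}$. Since $\sum_\cA w(\cA)^2\le\theta$, Hoeffding's inequality bounds the deviation of the truncated sum by $Cz^{5/2}J\sqrt\theta$, except with probability $2e^{-z}$. A union bound gives~\eqref{eq:quadratic}.

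The rest of the proof is deterministic. Assume (E1)--(E4) and \eqref{eq:J}--\eqref{eq:quadratic}, and fix any leaves $x,y$ with lca $v$.

\subsubsection{The observed blocks}
Call a set $B$ of genes \emph{whole} if it contains each large unit entirely or not at all. Let $\cA(B)$ be the set of large units that it contains. Then
\begin{equation}\label{eq:stray}
\frac{N_x(B)}{H(x,y)}=T_{\bar x}(\cA(B))+e_x(B),\qquad\text{where}\quad\sum_B|e_x(B)|\le M^{1/4}
\end{equation}
for any family of disjoint whole sets. Indeed, by (E4), the stray copies contribute at most $4z^3M^{1/5}$ in total, and replacing $x$ by $\bar x$ contributes at most $z/M$. The same holds for $y$. Together with~\eqref{eq:J} and~\eqref{eq:linear}, this gives
\begin{equation}\label{eq:mass}
\frac{N_x}{H(x,y)}=J+O(z\sqrt J),\qquad
\Big|\frac{N_x(B)}{N_x}-w(\cA(B))\Big|\le\delta:=M^{-2/5}
\end{equation}
for every whole side $B$ of $G$, since $\cA(B)\in\cS$. Again the same holds for $y$.

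In particular, every large unit is a side of mass at most $3z^2M^{-1/10}<M^{-1/19}$. A side that is not whole comes from an edge inside a large unit. Its mass is therefore less than $M^{-1/19}$ or more than $1-M^{-1/19}$.

Fix $j\ge3$ with $2^{-j}\ge M^{-1/19}$, and note that $2^j\le N_x$. Every mass in $[2^{-j},2^{1-j}]$ belongs to a whole side, so it lies within $\delta$ of one of at most $4U$ weights. The interval selected by the algorithm thus has length at least
\[
\frac{M^{-1/19}-8U\delta}{4U+1}>4\delta .
\]
Hence $\theta_j$ is more than $2\delta$ away from every mass. It follows that a whole side has mass at most $\theta_j$ exactly when its weight is at most $\theta_j$.

Every large unit lies inside one block, so the blocks are whole. Two large units share a block exactly when some whole side containing both has mass at most $\theta_j$. Every side of $\cK$ is $\cA(B)$ for some whole side $B$. So this happens exactly when some side of $\cK$ containing both units has weight at most $\theta_j$. We conclude that \emph{the observed blocks induce the partition $\cK(\theta_j)$ on the large units.}

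\subsubsection{The stopping rule}
Keep $j$ as above, and define $X,X'$ as in Lemma~\ref{lem:det}. By~\eqref{eq:mass}, both $\Sigma X$ and $\Sigma X'$ equal $J+O(z\sqrt J)$. Each block contains at most a fraction $\theta_j+2\delta$ of the genes of $y$, so $\|X'\|\le CJ\sqrt{\theta_j}$. Further, $|V(x,y)-V(\bar x,\bar y)|\le2\sigma M^{-6}$ and $M^{1/4}\le\sqrt{J\theta_j}$. Equations~\eqref{eq:quadratic} and~\eqref{eq:stray} therefore give
\[
\|X-X'\|^2=J\big(V(x,y)+O(z^3\sqrt{\theta_j})\big).
\]
This has two consequences.
\begin{itemize}
\item By~\eqref{eq:identity}, $Q\le Cz^3/J$. Since $N_x,N_y\ge J/2$, we get $\hat J_j\ge cJ/z^3\ge cM/z^4$.
\item Lemma~\ref{lem:det} applies with $\gamma=Cz^3\sqrt{\theta_j}$ whenever this number is small.
\end{itemize}

Let $j_1$ be the largest $j$ with $2^{-j}\ge M^{-1/19}$. At $j_1$, the number $\gamma$ is small, so
\[
\hat J_{j_1}\le2zM<2^{-20}M^{20/19}\le2^{20j_1}.
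\]
The algorithm thus stops at some $j\le j_1$. At that index, $2^{20j}\ge\hat J_j\ge cM^{0.996}$. Hence $\theta_j\le CM^{-0.0498}$ and $\gamma\le CM^{-0.02}$. By Lemma~\ref{lem:det}, the relative error of $\hat H_G(x,y)$ is at most $M^{-\alpha}$. This proves Theorem~\ref{thm:vertex}.\qed

\medskip
By~\eqref{eq:count}, for $T\ge C\log(2/f)$ the conclusion of Theorem~\ref{thm:vertex} holds simultaneously at all branching vertices of depth at least $T$, except with probability
\begin{equation}\label{eq:union}
\sum_{i\ge0}2^{(T+i+1)/f+1}\exp(-e^{\alpha(T+i)/2})\le\exp(-e^{\alpha T/3}).
\end{equation}

\subsection{The root edge is long}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\rho$ be the root vertex. If $G$ is nonempty, then $W(\rho)>0$. By Lemma~\ref{lem:bd}(i), $P[0<W(\rho)\le2e^{-\alpha t_0}]\le2e^{-\alpha t_0}$. Apply Lemma~\ref{lem:chain} at $o$ with $L=t_0$. If its conclusion holds and $W(\rho)>2e^{-\alpha t_0}$, then every branching vertex $v$ satisfies
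\[
W(v)\ge2e^{-\alpha t_0}-e^{-t_0/3}\ge e^{-\alpha t(v)},
\]
and so it is rich. Now use~\eqref{eq:union} with $T=t_0$. Conditioning on a nonempty gene tree multiplies the failure probabilities by at most $\lambda$. So with probability at least $1-Ce^{-\alpha t_0}$, every $\hat H_G(x,y)$ has relative error at most $e^{-\alpha t_0}\le f/10$.

Observation~\ref{obs:triples} gives the topology. Every non-root edge length is a value of $\log H$ or a difference of two such values, which gives the lengths.
\end{proof}

\noindent\textbf{Remark:} If all leaves have the same depth, the topology in Theorem~\ref{thm:one} can be found without knowing the rates. Replace $\sigma$ in~\eqref{eq:stat} by $1$. This changes each $\hat J_j$ by a bounded factor, which does not affect the analysis of the stopping rule. The output becomes $1+\sigma(H-1)+O(e^{-\alpha t_0}H)$, with $H=H(x,y)$, so the comparisons in Observation~\ref{obs:triples} remain correct.

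\subsection{The root edge is arbitrary}
We now prove Theorem~\ref{thm:many}. Vertices near the root have few copies in each family, so for them we use whole families as blocks and take a median over batches~\cite{LM}. Deeper vertices are handled by Theorem~\ref{thm:vertex}.

Put $\gamma=c_1f$, $b=\lceil C_1f^{-2}\rceil$ and $L=C_2\log k$. The constants are chosen in this order, with $c_1$ small and $C_1,C_2$ large, and the constant in the theorem is chosen last. Form $R=\lfloor k/b\rfloor$ disjoint batches of $b$ families. For each pair $(x,y)$ and each batch, compute $\hat J$ and $\hat H$ with the families as blocks.
\begin{itemize}
\item If the median of the $R$ values of $\hat J$ is at most $e^{L/4}$, return the median of the values of $\hat H$.
\item Otherwise, return $\hat H_G(x,y)$ for a family $G$ with the largest number of genes of species $x$.
\end{itemize}

In this subsection, probabilities are conditional on the families being nonempty. Let $\pi\ge1/\lambda$ be the unconditioned probability that one family is nonempty. In every family, apply Lemma~\ref{lem:chain} at $o$ with both $L$ and $L/5$, and apply~\eqref{eq:union} with $T=L/5$. The total failure probability is at most $Ck\exp(-e^{cL})\le e^{-k}$. Call the intersection of these events $\mathcal E$.

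Choose representatives with respect to $o$ and $L$. For a pair $(x,y)$, let $v=\lca(x,y)$, $t=t(v)$ and $s=\min\{t,L/3\}$, and put
\[
\zeta=e^{s/2}\big(W(\bar x)-W(\bar y)\big).
\]
This variable depends on the pair only through $(\bar x,\bar y)$. If $\bar x=\bar y$, it vanishes. Otherwise, under the unconditioned law, it is $e^{s/2-t}$ times a sum of $I(v)$ independent variables as in Lemma~\ref{lem:bd}(iii). It vanishes on an empty family, and so does $W$ at any leaf. Lemma~\ref{lem:bd} thus gives the conditional moments
\[
EW(\bar x)=1/\pi,\qquad E\zeta=0,\qquad E\zeta^2=e^{s-t}V(\bar x,\bar y)/\pi,\qquad E\zeta^4+EW(\bar x)^4\le C,
\]
where the third formula is for $\bar x\ne\bar y$.

Call a batch \emph{good} for $(\bar x,\bar y)$ if its averages of $W(\bar x)$, $W(\bar y)$, $W(\bar y)^2$, $\zeta$ and $\zeta^2$ are all within $\gamma$ of their expectations. By Chebyshev's inequality, a batch is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches are good for every pair of representatives, except with probability
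\[
\min\{n^2,\,4^{L/f+1}\}\,e^{-R/8}.
\]
Here $R\ge ckf^2$ and $L=C_2\log k$, and $k\ge Cf^{-3}\log(2/f)$ implies that $kf^2$ exceeds a large multiple of $f^{-1}\log k$. So the hypothesis on $k$ makes this probability, plus $e^{-k}$, at most $\varepsilon$.

Assume from now on that $\mathcal E$ holds and that these majorities exist. Replacing $\bar x,\bar y$ by $x,y$ changes each $W$ by at most $e^{-L/3}$ and each $\zeta$ by at most $2e^{-L/6}$. In a good batch, it therefore changes the five averages by at most $Ce^{-L/6}\le\gamma$.

\subsubsection{Case $t\le L/3$}
Here $|V(x,y)-V(\bar x,\bar y)|\le2\sigma e^{-2L/3}$. In Lemma~\ref{lem:det}, the coordinates of $X$ and $X'$ are the values of $e^tW(x)$ and $e^tW(y)$ in the families of the batch. In a good batch, conditions (a)--(c) hold with $J=be^t/\pi$ and with $C\gamma$ in place of $\gamma$. For small $c_1$, the median of $\hat H$ thus has relative error at most $f/10$, and the median of $\hat J$ is at most $2\lambda be^t$.

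If the algorithm returns the median of $\hat H$, we are done. Otherwise $2\lambda be^t>e^{L/4}$, and hence $t\ge L/5$.

\subsubsection{Case $t>L/3$}
In a good batch, apply~\eqref{eq:identity} with the values of $W(x)$ and $W(y)$ as coordinates. This gives $Q\le Ce^{-L/3}$. Also $N_x,N_y\ge e^{L/3}/2$. Hence $\hat J\ge ce^{L/3}>e^{L/4}$, and the algorithm returns the single-tree estimate.

\subsubsection{The single-tree estimate}
In both cases, the single-tree estimate is used only when $t\ge L/5$. A good batch has an average of $W(x)$ that is at least $1/2$, so the chosen family has $W(x)\ge1/2$. On $\mathcal E$, it also has $W(v)\ge1/2-e^{-L/15}\ge1/4$. Thus $v$ is rich in that family, and the relative error is at most $e^{-\alpha L/5}\le f/10$. Observation~\ref{obs:triples} completes the proof of Theorem~\ref{thm:many}.\qed

\section{Lower bounds}
Both results below hold for estimators that know the rates and need only return the unrooted topology.

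\begin{theorem}\label{thm:lower}
Let $\mu>0$ and $\eta>0$. There is $c=c(\mu/\lambda,\eta)>0$ with the following property. Suppose that $f\le c$, $n\ge1/c$ and
\[
k\,e^{t_0}\le cf^{-2}\min\{\log n,1/f\}.
\]
Then every estimator using $k$ gene trees succeeds with probability at most $\eta$ on some species tree with $n$ leaves, a root edge of length $t_0$, and suitable population sizes. All its other edges have length at least $f$, both in time and in coalescent units.
\end{theorem}

Taking $t_0=0$ shows that Theorem~\ref{thm:many} is optimal up to a factor $\log(2/f)$ for constant $\varepsilon$. Taking $k=1$ and $n\ge2^{1/f}$ shows that Theorem~\ref{thm:one} needs $t_0\ge3\log(1/f)-O(1)$. The hard instances have small populations on most edges. We do not claim this lower bound for equal population sizes.

\begin{theorem}\label{thm:counts}
Let $\eta>0$. There is $c=c(\mu/\lambda,\eta)>0$ with the following property for $f=1$ and every $t_0$. If $n\ge1/c$ and $k\le c\log n$, then every estimator that sees only the numbers $N_x$ in each of $k$ families succeeds with probability at most $\eta$ on some species tree with $n$ leaves.
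\end{theorem}

The proofs share a construction. A \emph{gadget} consists of a stem of length $1$, followed by two \emph{short} edges of length $f$ and then four pendant edges of length $1$. In state $1$ its topology is $((1,2),(3,4))$, and in state $2$ it is $((1,3),(2,4))$. Start from a balanced tree with $m+1$ leaves, edges of length $f$ and a root edge of length $t_0$, where $m\le n/5$. Replace $m$ leaves by gadgets, and replace the last leaf by a fixed tree on the remaining species. Choose the states independently and uniformly.

We may work with $k'=\lceil2\lambda k\rceil$ unconditioned families. By Markov's inequality, they include $k$ nonempty ones with probability at least $1/2$, so this costs a factor $2$ in the success probability.

Reveal the history outside the gadgets to the estimator. In both proofs, the data from different gadgets will then be independent. The \emph{affinity} of two laws $P_1,P_2$ is $\sum\sqrt{P_1P_2}$. It is multiplicative over independent observations, and any test between two equally likely laws of affinity $a$ errs with probability at least $a^2/4$. If gadget $g$ has affinity $a_g$, the success probability is therefore at most
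\begin{equation}\label{eq:product}
E\prod_{g=1}^m(1-a_g^2/4).
\end{equation}

\subsection{Gene trees are observed}
Give the short edges coalescence rate $1$, and let the rate on all other edges tend to infinity. A locus tree is almost surely finite with distinct event times, and its conditioning event has a positive limiting probability. So the law of $G$ converges in total variation. In the limit, lineages sharing a locus branch outside the short edges merge at once, by uniformly random pairwise mergers. As there are finitely many states, it suffices to treat this limit.

Each copy entering a gadget now produces an independent, possibly empty, rooted clade. We reveal these clades, and write $P_i$ for their law in state $i$.

\begin{lemma}\label{lem:hell}
If $\mu>0$ and $f$ is small, then $\sum(\sqrt{P_1}-\sqrt{P_2})^2\le Cf^2$.
\end{lemma}
\begin{proof}
A copy entering a pendant edge leaves descendants with a fixed probability in $(0,1)$. They form a clade whose law does not depend on the state. Replace each such clade by one leaf labeled with its species. The original tree can be regenerated from the new one without knowing the state, so this cannot decrease the distance that we are bounding.

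By symmetry, a copy at the bottom of the stem produces a nonempty tree with the same probability in both states, and this probability is at least $c$. Let $\nu_i$ be the law of that tree given that it is nonempty. Write $\nu_i=\omega+r_i$, where $\omega=\min\{\nu_1,\nu_2\}$. We use three facts.
\begin{itemize}
\item The measure $r_i$ has mass $O(f)$. Indeed, the two states can be coupled unless a duplication, loss or coalescence occurs on a short edge.
\item The mass of $r_i$ on trees with more than six leaves is $O(f^2)$, since such a tree needs two duplications on the short edges.
\item Each of the four one-leaf trees has $\omega$-mass at least $c$, since $\mu>0$.
\end{itemize}

By thinning Kendall's formula, the number of copies at the bottom of the stem that produce nonempty trees has a law $(w_j)_{j\ge0}$ that is geometric on $j\ge1$, with ratio in $[c,1-c]$. Given their number $j$, these copies are joined by a Yule--Harding tree~\cite{LS}, that is, a tree grown by repeatedly splitting a uniformly chosen leaf. Let $\cY_j(\nu)$ be the measure obtained by substituting independent $\nu$-trees for its leaves, and let $\cY_0$ be the point mass at the empty tree. Then $P_i=\sum_jw_j\cY_j(\nu_i)$.

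Expand this as $P_i=P_0+R_i+E_i$. Here $P_0=\sum_jw_j\cY_j(\omega)$, and $R_i$ collects the terms in which exactly one subtree comes from $r_i$ and that subtree has at most six leaves. The remainder $E_i$ has mass at most $C\sum_jw_jj^2f^2\le Cf^2$.

For a tree $\tau$ with $h\le6$ leaves, let $\cY_j^\tau$ be defined like $\cY_j(\omega)$, except that a uniformly chosen leaf receives $\tau$. Then
\[
\cY_j^\tau\le C(j+5)^4\,\cY_{j+h-1}(\omega).
\]
For $h=1$, this follows from the third fact. For $h\ge2$, continue the Yule process from $j$ leaves. The first split chooses a uniform leaf. The next $h-2$ splits build the shape of $\tau$ there with probability at least $(j+5)^{-4}$, and its labels are supplied with mass at least $c^h$.

Since $R_i=\sum_jjw_j\sum_\tau r_i(\tau)\cY_j^\tau$ and $w_j\le Cw_{j+h-1}$, we obtain $R_i\le Cf\sum_jw_jj^5\cY_j(\omega)$. The Cauchy--Schwarz inequality then gives
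\[
\sum R_i^2/P_0\le Cf^2\sum_jw_jj^{10}\le Cf^2 .
\]
Finally, $0\le\sqrt{P_i}-\sqrt{P_0}\le R_i/(2\sqrt{P_0})+\sqrt{E_i}$ where $P_0>0$, and $R_i=0$ where $P_0=0$. The triangle inequality in $\ell^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=\lfloor\min\{n/5,2^{1/f}\}\rfloor$, so that every gadget starts at depth at most $t_0+3$. Let $K_g$ be the total number of copies entering gadget $g$ in the $k'$ families. Then $EK_g\le k'e^{t_0+3}$, and Lemma~\ref{lem:hell} gives $a_g^2\ge\exp(-Cf^2K_g)$.

By Markov's inequality, with probability at least $1-\eta/8$, at least half of the gadgets have $K_g\le16k'e^{t_0+3}/\eta$. If $c$ is small, these gadgets have $a_g^2\ge m^{-1/2}$. So~\eqref{eq:product} is at most $\eta/8+e^{-\sqrt m/8}\le\eta/4$. This leaves room for the factor $2$ and for a large finite coalescence rate.
\end{proof}

\subsection{Only copy numbers are observed}
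\begin{proof}[Proof of Theorem~\ref{thm:counts}]
Take $f=1$ and $m=\lfloor n/5\rfloor$. One copy entering a gadget produces a vector of counts in $\mathbb Z^4$. In the two states, this vector has the same mean and has finite variance. Its support contains $(1,1,1,1)$ and the four vectors obtained by increasing one coordinate by $1$. So its covariance is nonsingular, and the differences of its support points generate $\mathbb Z^4$.

By the local limit theorem~\cite{Spitzer}, the mass function of a sum of $K$ such vectors differs from the matching Gaussian density by $o(K^{-2})$, uniformly. As $K\to\infty$, the lower limit of the affinity between the two sums is therefore at least the affinity of two centered nondegenerate Gaussian laws, which is positive. For each fixed $K$ the affinity is also positive, since both laws charge $(K,K,K,K)$. Hence it is at least some $a>0$ for all $K\ge0$.

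Thus $a_g\ge a^{k'}$, whatever the history outside the gadgets. For small $c$ we have $a^{2k'}\ge n^{-1/2}$, and~\eqref{eq:product} is at most $\exp(-m/(4\sqrt n))\le\eta/2$.
\end{proof}

\end{document}
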